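# THE EXACT PRICE OF DATA-DEPENDENT INITIALIZATION IN NTK GENERALIZATION BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural tangent kernel (NTK) theory bounds the test error of a wide two-layer ReLU network by a complexity measure computed from the labels and the initial Gram matrix. A recent extension to arbitrary initialization proposes to evaluate this measure at trained weights and to minimize it. Such weights have already seen the sample, and we determine how much the bound then loses. Suppose that the neurons have moved a root-mean-square distance $\rho$ from standard Gaussian vectors in $\mathbb R^d$, depending on the $n$ labeled samples in any way. For networks with the initial output subtracted, the bound survives with $n$ replaced by $n/\Pi$, where

$$\Pi=1+\min\{n,\ d,\ \rho\sqrt d,\ \rho^{4/3}n^{1/3}\}.$$

This holds for every data distribution, and $\Pi$ does not depend on the width. The factor is optimal up to an absolute constant whenever $\Pi\le n/\log^2 n$. In particular, rotating each neuron by a vanishing angle can make the measure tend to zero on pure noise. For resampled output signs, we also prove a fast rate for the squared loss of the linearized network, with the same factor up to logarithms.

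## 1 INTRODUCTION

A network that can fit any labels generalizes only for some of them, and it is useful to know which ones before testing. The NTK (Jacot et al., 2018) gives such a criterion. For a two-layer ReLU network with first-layer weights $W=(w_1,\dots,w_m)$, the tangent Gram matrix on inputs $x_1,\dots,x_n$ is

$$H(W)_{ij}=\frac{x_i^\top x_j}{m}\sum_{r=1}^m \mathbb 1\{w_r^\top x_i\ge0,\ w_r^\top x_j\ge 0\}.\tag{1}$$

Our starting point is the following pair of results.

- (a) (Gaussian initialization) Arora et al. (2019) bound the test loss by the *complexity measure of data* (CMD) $\sqrt{2y^\top (H^\infty)^{-1}y/n}$, where $H^\infty$ is the mean of Eq. 1 over Gaussian weights.
- (b) (Arbitrary initialization) Anonymous (n.d., Theorem 3.1) replaces $H^\infty$ by $H(W)$ for a general initial $W$, and $y$ by the initial residual. Section 3.3 of that work treats a trained iterate as a new initialization and turns the resulting quantity into a regularizer.

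The Rademacher argument behind (b) needs $W$ to be fixed before the sample is drawn, and a trained iterate is not. This raises a quantitative question: **what is the CMD worth at an initialization that has seen the data?**

We show that the answer is governed by how far the neurons have rotated, through the factor $\Pi$ above. Theorem 2.1 constructs small rotations that reduce the squared CMD of any prescribed bounded labels to order $1/\Pi$. Theorem 2.2 shows that inflating the CMD by $\sqrt\Pi$ restores a valid bound, whatever procedure produced the weights. Theorem 3.1 treats the random output signs and unclipped squared loss used in (b).

**Notations.** The sample $S=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from a distribution $\mathcal D$ with $\|x\|\le1$ and $|y|\le1$. We also write $y$ for the vector of training labels. The population and empirical averages of a loss $\ell$ are $L_{\mathcal D}$ and $L_S$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\lesssim,\asymp$ hide only such constants.

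## 2 NTK-BASED GENERALIZATION BOUNDS UNDER DATA-DEPENDENT INITIALIZATION

Section 2.1 fixes the setting and reviews earlier bounds. Section 2.2 shows how the CMD fails, and Section 2.3 repairs it. All proofs are in the Appendix.

### 2.1 PRELIMINARY: THE CMD AND BOUNDS FOR LEARNED KERNELS

With $\sigma(t)=\max(t,0)$ and signs $a\in\{\pm1\}^m$, the network and its tangent functions are

$$f_{W,a}(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x),\qquad \psi_{W,V}(x)=\frac1{\sqrt m}\sum_{r=1}^m v_r^\top x\,\mathbb 1\{w_r^\top x\ge0\}.$$

Only the first layer is trained. When $H(W)\succ0$, put $\|b\|_W^2=b^\top H(W)^{-1}b$. This is the least value of $\|V\|_F^2$ for which $\psi_{W,V}(x_i)=b_i$ for all $i$, and $\psi_W[b]$ denotes the minimizing function. With $u_{W,a}=(f_{W,a}(x_i))_{i\le n}$, the revised CMD in (b) is

$$\mathrm{CMD}(W,a)=\sqrt{2/n}\;\|y-u_{W,a}\|_W.$$

**Definition 2.1.** Let $G=(g_1,\dots,g_m)$ have i.i.d. $\mathcal N(0,I_d)$ columns, independent of $S$. For $\rho\in(0,\infty]$, let $\mathcal W_\rho(G)$ be the set of $W$ that can be written as

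$$w_r=t_r(g_r+h_r),\qquad t_r>0,\qquad \frac1m\sum_{r}\|h_r\|^2\le\rho^2 .$$

We set $\Pi=\Pi(n,d,\rho)=1+\min\{n,\,d,\,\rho\sqrt d,\,\rho^{4/3}n^{1/3}\}$.

The scales $t_r$ are free because $H(W)$ depends only on directions. Since $\|g_r\|\approx\sqrt d$, rotation by a small angle $\theta$ corresponds to $\rho\approx\theta\sqrt d$. Weights trained from $\kappa G$ belong to $\mathcal W_\rho(G)$ with $\rho=\|W-\kappa G\|_F/(\kappa\sqrt m)$. The set $\mathcal W_\infty(G)$ contains every $W$.

Ortiz-Jiménez et al. (2021) observed in experiments that trained tangent kernels can overfit the labels. Dwaraknath et al. (2023) regard $H(W)$ as a mixture of one-gate kernels and optimize the mixture. The closest theory comes from three directions.

- **Kernel learning.** Ying & Campbell (2009) and Cortes et al. (2010) bound the cost of choosing a kernel from a family. Since the sample has $n^{O(d)}$ gate patterns, the latter bound gives a factor $O(d\log n)$. Our upper bound for $\rho=\infty$ is thus essentially classical. The dependence on $\rho$ and the matching lower bound are, to our knowledge, new.
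- **Uniform convergence of gradients.** Foster et al. (2018) prove that ReLU gradients have no dimension-free rate in the worst case, and recover one under a margin assumption on the data. We need no such assumption, because the randomness of $G$ takes its place.
- **Distance from initialization.** The bounds of Daniely & Granot (2024) and Lei & Xie (2026) control the network through its displacement from a data-independent reference. Here the displacement $\|W-\kappa G\|_F=\kappa\rho\sqrt m$ grows with the width. Chen et al. (2020) allow large movement, but for smooth activations and noisy gradient descent.

### 2.2 FAILURE OF THE CMD BOUND

The next result holds at the scale $\kappa^2=2/d$ of He initialization, which is the one used in the experiments of Anonymous (n.d.).

**Theorem 2.1 (Small rotations make any labels look easy).** *There are absolute constants $c,C,n_0$ with the following property. Let $n_0\le n\le cd^2$, $m\ge Cn\log n$, $\rho\in(0,\infty]$ and $0<\kappa^2\le 2/d$. There is a distribution on the unit sphere whose $n$-sample satisfies the following with probability at least $0.99$.*

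*For each $y\in[-1,1]^n$, with probability at least $0.9$ over $G$, there are weights $w_r=\kappa(g_r+h_r)$ with $\max_r\|h_r\|\le\rho$ such that $\lambda_{\min}(H(W))\ge c$, $\|W\|_F^2\le Cm$, and*

$$\|y\|_W^2\ \le\ \mathbb E_a\|y-u_{W,a}\|_W^2\ \le\ C\Big(\frac n\Pi+\log^2n\Big).\tag{2}$$

*Here $a$ is uniform on $\{\pm1\}^m$.*

If the labels are fair signs independent of the inputs, every predictor has mean squared test error at least $1$. This gives the following.

**Corollary 2.1.** *In this range, if $\Pi\to\infty$, no bound of the form "test error $\le C\cdot\mathrm{CMD}+o(1)$" holds throughout $\mathcal W_\rho(G)$, even with fresh signs.*

For example, take $d=n$ and $\rho=n^{-1/8}$. Each neuron turns by an angle $O(n^{-5/8})$, the Gram matrix has least eigenvalue bounded below, and the CMD of pure noise is $O(n^{-1/12})$.

### 2.3 REPAIRING THE CMD BOUND

We first subtract the initial output, as in Chizat et al. (2019). Training from $W$ to $W'$ then produces the *centered network* $f_{W',a}-f_{W,a}$, whose CMD is $\sqrt{2/n}\,\|y\|_W$.

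**Theorem 2.2 (Generalization with data-dependent initialization).** *Fix $\rho\in(0,\infty]$, $B>0$, $\delta\in(0,1)$, and a loss $\ell$ with values in $[0,1]$ that is 1-Lipschitz in its first argument. With probability at least $1-\delta-e^{-m}$ over $G$ and $S$,*

$$L_{\mathcal D}(f)\le L_S(f)+CB\sqrt{\frac{\Pi}{n}}+\sqrt{\frac{\log(1/\delta)}{2n}}\tag{3}$$

*holds simultaneously for*

*(i) all $f=f_{W',a}-f_{W,a}$ with $W,W'\in\mathcal W_\rho(G)$, $\|W'-W\|_F\le B$ and $a\in\{\pm1\}^m$;*

*(ii) all $f=\psi_{W,V}$ with $W\in\mathcal W_\rho(G)$ and $\|V\|_F\le B$.*

Part (i) concerns the nonlinear network and makes no assumption on the training algorithm. For lazy training, $B$ becomes the numerator of the CMD.

**Corollary 2.2.** *Suppose also that $\ell(y,y)=0$. With the same probability, the following holds for every $a$ and every $W\in\mathcal W_\rho(G)$ that has $H(W)\succ0$, $\|y\|_W\le B$ and no zero pre-activation on $S$.*

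*For all sufficiently large $t$, gradient descent on half the summed squared error of the centered network, started at $tW$ with step size $0<\eta\le1/n$, reaches zero training error in the limit. Its limiting test loss is at most $CB\sqrt{\Pi/n}+\sqrt{\log(1/\delta)/(2n)}$.*

The dependence on $n$, $d$ and $\rho$ cannot be improved, even when $n>cd^2$.

**Proposition 2.1 (Sharpness).** *Let $n$ and $d$ be sufficiently large, $m\ge Cn\log n$ and $\Pi\le n/\log^2n$. There are $\mathcal D$, $\ell$ and $B\asymp\sqrt{\min(n,d^2)/\Pi}$ such that, with probability at least $c$, some function in part (ii) of Theorem 2.2 has $L_{\mathcal D}-L_S\ge cB\sqrt{\Pi/n}$.*

**Remark.** Only $O(\log n)$ dyadic values of $B\in[1,\sqrt n]$ and of $\rho\in[n^{-1/4},\sqrt n]\cup\{\infty\}$ matter. A union bound therefore allows both to be chosen after training.

**Remark.** The upper bounds use the law of $g_r$ only through one small-ball estimate, in Lemma 1. If every $k$-dimensional orthogonal projection of $g_r$ has density at most $(K/\sqrt{2\pi})^k$, they hold with $K\rho$ in place of $\rho$ in $\Pi$. This covers independent coordinates with bounded densities (Rudelson & Vershynin, 2015).

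## 3 TOWARDS RANDOM OUTPUT SIGNS AND THE SQUARED LOSS

### 3.1 PROBLEM SETUP

We now keep the initial output, as in (b). The weights $W$ are chosen first, possibly from the data, and uniform signs $a$ are drawn afterwards. Gradient descent on the model linearized at $W$ converges to

$$\hat f_{W,a}=f_{W,a}+\psi_W[y-u_{W,a}].\tag{4}$$

The new difficulty is that the initial function $f_{W,a}$ also depends on the sample.

### 3.2 GENERALIZATION ERROR WITH FRESH SIGNS

**Theorem 3.1 (Fast rate).** *Let $m\ge n\ge2$, $\rho\in(0,\infty]$ and $\delta\in(0,1)$. With probability at least $1-\delta-e^{-m}$ over $G$ and $S$, every $W\in\mathcal W_\rho(G)$ with $H(W)\succ0$ satisfies*

$$\mathbb E_a\mathbb E_{\mathcal D}\big(\hat f_{W,a}(x)-y\big)^2\le C\Big(\Pi\log^3n+\log\frac1\delta\Big)\Big(\mathbb E_a\mathrm{CMD}(W,a)^2+\frac{1+\|W\|_F^2/m}{n}\Big).\tag{5}$$

The bound involves the square of the CMD and assumes no bound on the trained network's outputs. By Theorem 2.1 with noise labels, its first factor is optimal up to $\log^3 n$ when $n\le cd^2$ and $\Pi\le n/\log^2n$.

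### 3.3 CONSEQUENCES FOR RESTARTS AND THE NTK REGULARIZER

**Fresh signs are necessary.** If the old signs are kept, a network that already interpolates has $u_{W,a}=y$ and CMD zero. Wide networks interpolate noise (Du et al., 2019), so no multiplicative factor can repair that version of the restart argument.

**The regularizer must pay for rotation.** Minimizing the sign-averaged squared CMD over $\mathcal W_\rho(G)$ achieves a value at least as small as the one in Theorem 2.1. A decrease of the CMD by a factor up to $\sqrt\Pi$ is therefore compatible with learning nothing. The quantity that certifies generalization is $\Pi\cdot\mathrm{CMD}^2$.

Table 1: The price $\Pi$ when $\sqrt n\le d\le n$.

| Movement per neuron | Order of $\Pi$ |
|---|---|
| $\rho\le n^{-1/4}$ | $1$ |
| $n^{-1/4}\le\rho\le d^{3/2}/n$ | $\rho^{4/3}n^{1/3}$ |
| $d^{3/2}/n\le\rho\le\sqrt d$ | $\rho\sqrt d$ |
| $\rho\ge\sqrt d$ | $d$ |

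When $n\ge d^2$, we have $\Pi\asymp1+d\min(1,\rho/\sqrt d)$, which is linear in the rotation angle. In all cases, the middle term of Eq. 3 is at most $\varepsilon$ once

$$n\ge C\,\frac{B^2}{\varepsilon^2}\Big(1+\min\Big\{d,\ \rho\sqrt d,\ \frac{B\rho^2}{\varepsilon}\Big\}\Big).$$

Thus the sample size can be bounded without reference to the dimension, at the cost of a term cubic in $B/\varepsilon$.

## 4 CONCLUSION

The CMD can be evaluated at weights that have seen the data, at a cost of the factor $\Pi$ in sample size. This factor is sharp up to constants for the uniform bound and up to logarithms for the fast rate, in the ranges stated above.

Three limitations remain. Theorem 3.1 concerns the linearized predictor. The lower bound for interpolating predictors requires $n\le cd^2$. Finally, the worst-case rotations are constructed directly, and we do not know whether gradient descent on the training loss attains them.

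# APPENDIX

## A THE COMPLEXITY OF ROTATED GATES

Throughout this section the inputs are fixed, $g\sim\mathcal N(0,I_d)$, and $\xi_1,\dots,\xi_n$ are independent fair signs. We use the following facts: $\Pi$ is nondecreasing in each argument, $\Pi(2n,d,\rho)\le2\Pi(n,d,\rho)$, and $\Pi(n,d,t\rho)\le t^2\Pi(n,d,\rho)$ for $t\ge1$.

### A.1 COUNTING PATTERNS NEAR A GAUSSIAN POINT

For $R\in(0,\infty]$ and points $x_1,\dots,x_s$, with repetitions allowed, let

$$\mathcal P(g,R)=\big\{(\mathbb 1\{w^\top x_i\ge0\})_{i\le s}:\ \|w-g\|\le R\big\}.$$

The first lemma is a local version of the function count of Cover (1965). We encode each pattern by its support vectors, as in sample compression (Littlestone & Warmuth, 1986). Nearest-point faces of arrangements also appear in Klivans & Swartz (2011).

**Lemma 1.** *For every $t\in(0,1]$,*

$$\log\mathbb E|\mathcal P(g,R)|\le d\log(1/t)+7\min\{ts,\ (tsR)^{2/3}\}.$$

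*Proof.* For $\tau>0$ and $b\in\{0,1\}^s$, define

$$Q_b=\{w:\ w^\top x_i\ge0\text{ if }b_i=1,\quad w^\top x_i\le-\tau\text{ if }b_i=0\}.$$

Let $\mathcal P_\tau$ be the set of $b$ for which $Q_b$ meets the closed ball of radius $R$ about $g$. Then $\mathcal P_\tau$ increases to $\mathcal P(g,R)$ as $\tau\downarrow0$, so it suffices to bound $\mathbb E|\mathcal P_\tau|$ uniformly in $\tau$.

For $b\in\mathcal P_\tau$, let $p_b$ be the projection of $g$ onto $Q_b$. By the optimality conditions, $g-p_b$ lies in the span of the normals of the active constraints. Choose a basis $\{x_i:i\in J\}$ from among these normals. Then $p_b$ is also the projection of $g$ onto

$$A(J,b_J)=\{w:\ w^\top x_i=-\tau(1-b_i)\text{ for }i\in J\}.$$

Since $p_b$ determines $b$, the map $b\mapsto(J,b_J)$ is injective. Moreover, $\operatorname{dist}(g,A(J,b_J))\le R$.

There are at most $(2es/k)^k$ pairs $(J,b_J)$ with $|J|=k$, and $k\le d$. For a fixed pair, the distance condition places a standard $k$-dimensional Gaussian vector in a ball of radius $R$. Bounding its density by $(2\pi)^{-k/2}$, this has probability at most

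$$\frac{(R^2/2)^{k/2}}{\Gamma(k/2+1)}\le\Big(\frac{eR^2}{k}\Big)^{k/2}.$$

Put $A_0=1$ and $A_k=(2e/k)^k\min\{1,(eR^2/k)^{k/2}\}$. We have shown that

$$\mathbb E|\mathcal P_\tau|\le\sum_{k\le d}A_ks^k\le t^{-d}\sum_{k\ge0}A_k(ts)^k.$$

Since $k^k\ge k!$, the last sum is at most $e^{2ets}$. With $\alpha=(2e^{3/2}tsR)^{2/3}$, it is also at most $\sum_k(\alpha^k/k!)^{3/2}\le e^{3\alpha/2}$. Finally, $2e<7$ and $\frac32 2^{2/3}e<7$. $\square$

Now take the $n$ points $x_1,\dots,x_n$. Let $N(\varepsilon)$ be the largest number of patterns in $\mathcal P(g,R)$ with pairwise Hamming distances greater than $\varepsilon n$. Put $\varepsilon_0=\min\{1,R/\sqrt d\}$ and

$$E(\varepsilon)=\begin{cases}R^2/\varepsilon^2,&\varepsilon>\varepsilon_0,\\ \min\{R^2/\varepsilon^2,\ d\log(e\varepsilon_0/\varepsilon)\},&\varepsilon\le\varepsilon_0.\end{cases}$$

**Lemma 2.** *For $\varepsilon\in(0,1]$ and $u\ge1$, we have $\log N(\varepsilon)\le C(E(\varepsilon)+u)$ with probability at least $1-e^{-u}$.*

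*Proof.* We use the subsampling argument of Dudley (1978). Let $L\ge1$, and draw $s=\lceil4L/\varepsilon\rceil\le5L/\varepsilon$ uniform indices, independently of each other and of $g$.

If $N(\varepsilon)\ge e^L$, choose $\lceil e^L\rceil\le 2e^L$ separated patterns. The probability that two of them agree on all sampled indices is at most $2e^{2L}e^{-\varepsilon s}\le1/2$. Lemma 1, applied to the sampled points, therefore gives

$$\tfrac12e^L\,\mathbb P(N(\varepsilon)\ge e^L)\le\exp\big(d\log(1/t)+7\min\{ts,(tsR)^{2/3}\}\big).$$

The exponent is at most $L/2$ in each of the following cases.

- Suppose $L\ge CR^2/\varepsilon^2$. Take $t=1$, so that the exponent is at most $7(5LR/\varepsilon)^{2/3}\le L/2$.
- Suppose $\varepsilon\le\varepsilon_0$ and $L\ge Cd\log(e\varepsilon_0/\varepsilon)$. Take $t=c\varepsilon/\varepsilon_0$. If $\varepsilon_0=1$, the second term is at most $35cL$. If $\varepsilon_0=R/\sqrt d$, it is at most $7(5cL\sqrt d)^{2/3}\le7(5c)^{2/3}L$, since $L\ge d$. Choose $c$ so that both bounds are at most $L/4$, and then $C$ so that $d\log(1/t)\le L/4$.

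Hence $\mathbb P(N(\varepsilon)\ge e^L)\le2e^{-L/2}$ whenever $L\ge\max\{1,CE(\varepsilon)\}$, which proves the lemma. $\square$

### A.2 CHAINING

Define $T(w)=\sum_i\xi_ix_i\mathbb 1\{w^\top x_i\ge0\}$. For a pattern $b$, we likewise write $T(b)=\sum_i\xi_ix_ib_i$.

**Lemma 3.** *For $u\ge1$, with probability at least $1-e^{-u}$ over $(g,\xi)$,*

$$\sup_{\|w-g\|\le R}\|T(w)\|^2\le Cn\big(\Pi(n,d,R)+u\big).$$

*Proof.* Suppose two patterns differ in at most $q$ coordinates. Then $\mathbb E_\xi\|T(b)-T(b')\|\le\sqrt q$, and McDiarmid's inequality gives

$$\mathbb P_\xi\big(\|T(b)-T(b')\|>\sqrt q(1+t)\big)\le e^{-t^2/2}.\tag{6}$$

For $j\ge0$, let $\mathcal N_j$ be a maximal subset of $\mathcal P(g,R)$ with pairwise distances greater than $2^{-j}n$, chosen independently of $\xi$. The set $\mathcal N_0$ is a single pattern, which we link to the zero pattern. Each member of $\mathcal N_j$, for $j\ge1$, is linked to a member of $\mathcal N_{j-1}$ at distance at most $2^{1-j}n$.

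Apply Eq. 6 to every link at level $j$, with $t^2=2(\log|\mathcal N_j|+u+j)$. Apply Lemma 2 at scale $2^{-j}$ with $u+j$ in place of $u$. Every pattern is within distance $2^{-J}n$ of $\mathcal N_J$, and $\sum_j\sqrt{2^{-j}(u+j)}\lesssim\sqrt u$. So, with probability at least $1-4e^{-u}$, for every $J\ge0$,

$$\sup_{b\in\mathcal P(g,R)}\|T(b)\|\le C\sqrt n\Big(\sqrt u+\sum_{j=1}^J\sqrt{2^{-j}E(2^{-j})}\Big)+2^{-J}n.\tag{7}$$

We now obtain each term of the minimum in $\Pi$.

- The bound $\|T\|\le n$ is trivial. It also covers the term $R^{4/3}n^{1/3}$ when $R^2\ge n$.
- If $R^2<n$, choose $2^{-J}\asymp(R^2/n)^{1/3}$. The sum in Eq. 7 is at most $CR2^{J/2}\lesssim R^{2/3}n^{1/6}$, and $2^{-J}n\lesssim\sqrt n\,R^{2/3}n^{1/6}$.
- Let $J\to\infty$. Scales above $\varepsilon_0$ occur only if $\varepsilon_0=R/\sqrt d$, and they contribute at most $CR/\sqrt{\varepsilon_0}=C\sqrt{d\varepsilon_0}$. The other scales contribute $\sum_{2^{-j}\le\varepsilon_0}\sqrt{2^{-j}d\log(e\varepsilon_02^j)}\lesssim\sqrt{d\varepsilon_0}$. Here $d\varepsilon_0=\min\{d,R\sqrt d\}$.

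Replacing $u$ by $u+\log4$ completes the proof. $\square$

### A.3 FROM ONE NEURON TO THE NETWORK

Let $\mathcal T_\rho=\{\psi_{W,V}:W\in\mathcal W_\rho(G),\ \|V\|_F\le1\}$. For $X=(x_1,\dots,x_n)$, put

$$\mathfrak R(X)=\mathbb E_\xi\sup_{\psi\in\mathcal T_\rho}\sum_i\xi_i\psi(x_i).$$

**Proposition A.1.** *For fixed $X$, we have $\mathfrak R(X)\le C\sqrt{n\Pi}$ with probability at least $1-e^{-3m}$ over $G$. For random $X$ independent of $G$, the same holds for $\mathbb E_X\mathfrak R(X)$.*

*Proof.* The neurons may share the movement budget unevenly, so we control all radii at once. Define

$$\Xi(g,\xi)=\sup_h\Big[\frac{\|T(g+h)\|^2}{n}-C_1\Pi\Big(1+\frac{\|h\|^2}{\rho^2}\Big)\Big]_+ .$$

Apply Lemma 3 with $R=2^l\rho$ and $u+l$, for $l=0,1,\dots$. If $\rho=\infty$, only $l=0$ is needed. For $l\ge1$ and $2^{l-1}\rho<\|h\|\le2^l\rho$,

$$\Pi(n,d,2^l\rho)+l\le2\cdot4^l\Pi\le8\Pi\|h\|^2/\rho^2 .$$

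For a large enough absolute constant $C_1$, it follows that $\mathbb P(\Xi>Cu)\le2e^{-u}$ for all $u\ge1$. Hence $\mathbb Ee^{\Xi/C_2}\le2$ for an absolute constant $C_2$.

For $W\in\mathcal W_\rho(G)$ we have $T(w_r)=T(g_r+h_r)$. By Cauchy–Schwarz, for $\|V\|_F\le1$,

$$\Big(\sum_i\xi_i\psi_{W,V}(x_i)\Big)^2\le\frac1m\sum_r\|T(w_r)\|^2\le n\Big(2C_1\Pi+\frac1m\sum_r\Xi(g_r,\xi)\Big).$$

Put $\bar\Xi_r=\mathbb E_\xi\Xi(g_r,\xi)$. Then $\mathfrak R(X)^2\le n(2C_1\Pi+m^{-1}\sum_r\bar\Xi_r)$. The variables $\bar\Xi_r$ are independent, and Jensen's inequality gives $\mathbb Ee^{\bar\Xi_r/C_2}\le2$. Therefore

$$\mathbb P\Big(\frac1m\sum_r\bar\Xi_r>4C_2\Big)\le2^me^{-4m}\le e^{-3m}.$$

For random $X$, include the expectation over $X$ in the definition of $\bar\Xi_r$. $\square$

## B PROOFS OF SECTION 2

### B.1 PROOF OF THEOREM 2.1

We assume $\rho\ge n^{-1/4}$ and return to smaller $\rho$ at the end.

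**The distribution.** Put

$$k_*=\min\{d/3,\ (n\rho)^{2/3},\ n/\log n\},\qquad k=\lfloor k_*\rfloor,\qquad p=\lfloor d/2\rfloor,\qquad N=6n/k.$$

For small $c$, the hypothesis $n\le cd^2$ gives $k_*\ge\sqrt n$ and $N\le12\sqrt n\le p/64$.

Choose orthonormal vectors $e_0,\dots,e_k$ and a $p$-dimensional subspace orthogonal to them. Draw

$$x=(e_0+e_J+z)/\sqrt3,$$

where $J$ is uniform on $\{1,\dots,k\}$ and $z$ is an independent uniform unit vector in that subspace. Let $I_j=\{i:J_i=j\}$. With probability at least $0.99$, every block satisfies

$$|I_j|\le N,\qquad (z_i^\top z_{i'})_{i,i'\in I_j}\succeq\tfrac14I.\tag{8}$$

Indeed, since $n/k\ge\log n$, Chernoff's bound shows that the size condition fails with probability at most $k2^{-N}\le n^{-3}$.

For the second condition, realize the $z_i$ as normalized Gaussian vectors. A $p\times|I_j|$ Gaussian matrix has least singular value at least $\sqrt p-\sqrt{|I_j|}-t$ with probability at least $1-e^{-t^2/2}$ (Davidson & Szarek, 2001). Take $t=\sqrt p/8$, which gives the lower bound $\frac34\sqrt p$. Each column has norm at most $\frac32\sqrt p$ with probability at least $1-e^{-p/8}$. The total failure probability $ke^{-p/128}+ne^{-p/8}$ is small when $n_0$ is large.

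Fix inputs satisfying Eq. 8, and let $\Gamma$ be their Gram matrix. The entries of $H^\infty$ are $t/4+t\arcsin(t)/(2\pi)$ with $t=\Gamma_{ii'}$. This function has nonnegative Taylor coefficients, so the Schur product theorem gives $H^\infty\succeq\Gamma\circ\Gamma/(2\pi)$.

Write $3\Gamma=\mathbf 1\mathbf 1^\top+D+Z$, where $D_{ii'}=\mathbb 1\{J_i=J_{i'}\}$ and $Z_{ii'}=z_i^\top z_{i'}$. Then $9\,\Gamma\circ\Gamma\succeq2D\circ Z\succeq I/2$, and hence

$$H^\infty\succeq I/(36\pi).\tag{9}$$

**Prescribing correlations with the gates.** Set $s=\min\{1,\rho/\sqrt k\}$, and let

$$b_i(g)=\mathbb 1\{-s/\sqrt3\le g^\top x_i<s/\sqrt3\}.$$

This indicates that a shift of $\pm s$ along $e_{J_i}$ decides the $i$-th gate.

**Lemma 4.** *There is $\beta\asymp s/\sqrt{1+Ns}$ such that, for each block $j$ and each $y\in[-1,1]^n$, some function $\varphi_j:\mathbb R^d\to[-1,1]$ satisfies $\mathbb E[\varphi_j(g)b_i(g)]=\beta y_i$ for all $i\in I_j$.*

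*Proof.* The vectors $(\mathbb E[\varphi b_i])_{i\in I_j}$ with $|\varphi|\le1$ form a compact convex set. Its support function is $q\mapsto\mathbb E|\sum_iq_ib_i|$. It therefore suffices to prove that $\mathbb E|\sum_iq_ib_i|\ge\beta\|q\|_1$ for all $q$.

By Eq. 8, the vector $(g^\top x_i)_{i\in I_j}$ has covariance at least $I/12$. It has the law of $\omega+\gamma/\sqrt{12}$, where $\gamma$ is standard Gaussian and $\omega$ is an independent centered Gaussian vector with coordinate variances below $1$.

Given $\omega$, the $b_i$ are independent Bernoulli variables with means $p_i\le2s$ and $1-p_i\ge\mathbb P(|\gamma_1|>2)$. If $|\omega_i|\le1$, then also $p_i\ge cs$.

Let $b'$ be a conditionally independent copy of $b$, and put $\chi_i=|b_i-b_i'|$. By symmetrization, Khintchine's inequality and Cauchy–Schwarz,

$$\mathbb E\Big|\sum_iq_ib_i\Big|\ge\frac12\mathbb E\Big|\sum_iq_i(b_i-b_i')\Big|\ge\frac1{2\sqrt2}\mathbb E\Big(\sum_iq_i^2\chi_i\Big)^{1/2}\ge\frac1{2\sqrt2}\sum_i|q_i|\,\mathbb E\frac{\chi_i}{\sqrt{1+\sum_{i'\ne i}\chi_{i'}}}.$$

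Conditional independence and Jensen's inequality bound the last expectation below by

$$\frac{\mathbb E[2p_i(1-p_i)]}{\sqrt{1+4Ns}}\ge\frac{cs}{\sqrt{1+Ns}},$$

where we used $\mathbb P(|\omega_i|\le1)\ge1/2$. $\square$

Since $k^{3/2}\le n\rho$, we have $k/\rho^2\le n/(\rho\sqrt k)$. Consequently,

$$\beta^{-2}\lesssim\frac1{s^2}+\frac Ns\lesssim\frac n{\min\{k,\rho\sqrt k\}}\lesssim\frac n\Pi+\log^2n.\tag{10}$$

To check the last step, note that $\Pi-1\ge\Pi/2$ in the present range, and consider the three possible values of $k_*$.

- If $k_*=d/3$, the denominator is of order $\min\{d,\rho\sqrt d\}\ge\Pi-1$.
- If $k_*=(n\rho)^{2/3}$, then $\rho\le\sqrt n$. The denominator is of order $\rho^{4/3}n^{1/3}\ge\Pi-1$.
- If $k_*=n/\log n$, the denominator is at least $k^2/n\asymp n/\log^2n$, because $\rho\ge k^{3/2}/n$.

**The rotation.** Let $M=\lfloor m/2\rfloor$, and leave the neurons $r>M$ unmoved. For $r\le M$, draw a fair sign $\tau_r$. Independently of $\tau_r$, draw signs $\zeta_{rj}$ with $\mathbb E[\zeta_{rj}\mid g_r]=\varphi_j(g_r)$. These draws are independent across neurons. Set

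$$h_r=s\,\tau_r\sum_{j=1}^k\zeta_{rj}e_j,\qquad v_r=\frac{2\sqrt{3m}}{\beta M}\,\tau_re_0,$$

and set $v_r=0$ for $r>M$. Then $\|h_r\|=s\sqrt k\le\rho$ and $\|V\|_F^2\le36/\beta^2$.

For $i\in I_j$, the gate $\mathbb 1\{w_r^\top x_i\ge0\}$ equals a function of $g_r$ alone plus $\tau_r\zeta_{rj}b_i(g_r)/2$. Hence

$$\psi_{W,V}(x_i)=\frac2{\beta M}\sum_{r\le M}\tau_r\mathbb 1\{w_r^\top x_i\ge0\}$$

has mean $y_i$ and variance at most $4/(\beta^2M)$. As $m\ge n$, Markov's inequality shows that the residual vector $\Delta=(y_i-\psi_{W,V}(x_i))_i$ satisfies $\|\Delta\|^2\le C/\beta^2$ with probability at least $0.99$.

The unmoved neurons supply at least $m/2$ independent positive semidefinite summands of $mH(W)$. Each has norm at most $n$ and mean $H^\infty$. By the matrix Chernoff inequality (Tropp, 2012), their average has least eigenvalue at least $\lambda_{\min}(H^\infty)/2$, except with probability $n\exp(-m\lambda_{\min}(H^\infty)/(16n))$. By Eq. 9 and $m\ge Cn\log n$, we get $H(W)\succeq cI$ with probability at least $0.99$. On these events,

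$$\|y\|_W\le\|V\|_F+\|\Delta\|_W\le C/\beta.\tag{11}$$

**The initial output.** Since $\mathbb E_au_{W,a}=0$,

$$\mathbb E_a\|y-u_{W,a}\|_W^2=\|y\|_W^2+\mathbb E_a\|u_{W,a}\|_W^2\le\|y\|_W^2+\frac Cm\sum_{r,i}(w_r^\top x_i)^2 .$$

We have $|h_r^\top x_i|\le1$ and $\|h_r\|^2\le d$. By Markov's inequality, with probability at least $0.98$, the last term is at most $C\kappa^2n\lesssim n/d\lesssim n/\Pi$, and $\|W\|_F^2\le Cm$. Together with Eqs. 10 and 11, this proves Eq. 2.

The construction succeeds with probability at least $0.96$ over $G$ and the auxiliary signs. So a suitable $W$ exists with at least that probability over $G$.

Finally, if $\rho<n^{-1/4}$, then $\Pi\le2$. Use the distribution built for $\rho=n^{-1/4}$ and take $W=\kappa G$. The same estimates give $H(W)\succeq cI$, and thus $\mathbb E_a\|y-u_{W,a}\|_W^2\le Cn$. $\square$

### B.2 PROOF OF THEOREM 2.2 AND COROLLARY 2.2

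*Proof of Theorem 2.2.* Put $W_t=(1-t)W+tW'$ and $v_r=a_r(w_r'-w_r)$. Integrating the derivative of $\sigma$ along the segment gives

$$f_{W',a}-f_{W,a}=\int_0^1\psi_{W_t,V}\,dt.$$

Each column of $W_t$ is a positive multiple of $g_r+h_r''$, where $h_r''$ is a convex combination of $h_r$ and $h_r'$. Since $\|h_r''\|^2\le\|h_r\|^2+\|h_r'\|^2$, we have $W_t\in\mathcal W_{2\rho}(G)$. Every function in (i) or (ii) is therefore an average of members of $B\,\mathcal T_{2\rho}$, and averaging does not increase Rademacher complexity.

Condition on $G$. These classes then do not depend on the sample. By Proposition A.1, outside an event of probability $e^{-3m}$, their expected normalized Rademacher complexity is at most $CB\sqrt{\Pi/n}$. Symmetrization, the contraction inequality and McDiarmid's inequality now give Eq. 3 (see Mohri et al., 2018). $\square$

*Proof of Corollary 2.2.* Consider gradient descent on $V\mapsto\psi_{W,V}$, started at $V=0$. Let $(\lambda_i,q_i)$ be the orthonormal eigenpairs of $H(W)$, so that $0<\eta\lambda_i\le1$. The training residual tends to zero, and

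$$\|V(k)\|_F^2=\sum_i\big(1-(1-\eta\lambda_i)^k\big)^2\frac{(q_i^\top y)^2}{\lambda_i}\le\|y\|_W^2\le B^2 .$$

Choose $t$ so large that $t\min_{r,i}|w_r^\top x_i|>B$. No training gate changes within distance $B$ of $tW$. By induction, the network's iterates are $tw_r+a_rv_r(k)$.

For large $t$, these iterates also lie in $\mathcal W_{2\rho}(G)$. Apply Theorem 2.2(i) with $2\rho$ and let $k\to\infty$. $\square$

### B.3 PROOF OF PROPOSITION 2.1

Put $n'=\min\{n,\lfloor cd^2\rfloor\}$, with $c$ from Theorem 2.1. Then $\Pi(n',d,\rho)\asymp\Pi$. Indeed, if $n'<n$ and $\rho\sqrt d\ge1$, then $\rho^{4/3}n'^{1/3}\asymp(\rho\sqrt d)^{4/3}\ge\rho\sqrt d$. If $\rho\sqrt d<1$, both values are at most $2$.

We also have $n'/\Pi\gtrsim\log^2n'$. This is the hypothesis when $n'=n$, and it follows from $\Pi\le d+1$ otherwise.

Fix $n'$ inputs with the property in Theorem 2.1. Let $\mathcal D$ be uniform on them, with labels that are independent fair signs. Take $\ell(t,y)=(1-y\,\mathrm{clip}_{[-1,1]}(t))/2$, so that every predictor has test loss $1/2$.

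Let $Y_j$ be the sum of the training labels observed at the $j$-th input. The number of these labels is binomial with mean $n/n'\ge1$. By Paley–Zygmund and Khintchine's inequality, $\mathbb E|Y_j|\gtrsim\sqrt{n/n'}$. Also $\mathbb E(\sum_j|Y_j|)^2\le nn'$. A second application of Paley–Zygmund gives $\sum_j|Y_j|\gtrsim\sqrt{nn'}$ with probability at least $c$.

The vector $(\operatorname{sign}Y_j)_j$ is independent of $G$. With conditional probability at least $0.9$, Theorem 2.1 provides a tangent function with these values and with $\|V\|_F\le B:=C\sqrt{n'/\Pi}$. Its generalization gap is

$$\frac1{2n}\sum_j|Y_j|\gtrsim\sqrt{\frac{n'}n}\asymp B\sqrt{\frac\Pi n}.\qquad\square$$

## C PROOF OF THEOREM 3.1

We pass from Rademacher complexity to a fast rate through fat-shattering, following Srebro et al. (2010). Their argument uses a bound valid for all samples. Here a bound on all subsets of one double sample takes its place.

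We use the following consequence of Anthony & Bartlett (1999, Theorem 12.8). Let $0<\gamma\le1$. If a class of $[-3,3]$-valued functions on $N$ points has fat-shattering dimension $D$ at scale $\gamma/4$, then it has an $\ell_\infty$-cover of radius $\gamma$ whose log-cardinality is at most $C(1+D)\log^2(eN/\gamma)$.

**Lemma 5.** *Let $m\ge n\ge2$ and $\Lambda=C(\Pi\log^3n+\log(1/\delta))$. With probability at least $1-\delta-e^{-m}$, every function*

$$e(x,y)=\psi_{W,V}(x)-\sigma(w^\top x)-\tau y,\qquad W\in\mathcal W_\rho(G),$$

*that vanishes on $S$ satisfies $\mathbb E_{\mathcal D}e^2\le\frac\Lambda n(\|V\|_F^2+\|w\|^2+\tau^2)$.*

*Proof.* By positive homogeneity, it suffices to prove $\mathbb E_{\mathcal D}e^2\le\Lambda/n$ for the class $\mathcal E$ given by $\|V\|_F,\|w\|,|\tau|\le1$. Its members are bounded by $3$.

Draw an independent second sample $S'$ of size $n$. Call $(G,S,S')$ *good* if every subset $I$ of the $2n$ examples satisfies

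$$\mathbb E_\xi\sup_{e\in\mathcal E}\sum_{i\in I}\xi_ie(x_i,y_i)\le C\sqrt{|I|\,\Pi}.\tag{12}$$

The terms $\sigma(w^\top x)$ and $\tau y$ each contribute at most $\sqrt{|I|}$, the former by contraction. Proposition A.1 and a union bound show that goodness fails with probability at most $4^ne^{-3m}\le e^{-m}/2$.

If $I$ is shattered at scale $\gamma$, the left side of Eq. 12 is at least $\gamma|I|$. On the good event, the fat-shattering dimension on the double sample is therefore at most $C\Pi/\gamma^2$.

Put $t_j=3\cdot2^{-j}$, and let $K$ be the first index with $t_K\le n^{-1/2}$. On the good event, for each $1\le j\le K$, the restriction of $\mathcal E$ to the double sample has a cover of radius $t_j/3$ and log-cardinality at most $C\Pi t_j^{-2}\log^2n$. Set

$$p_j=\frac{C'}{n}\Big(\frac{\Pi\log^2n}{t_j^2}+\log\frac{2K}\delta\Big),$$

with $C'$ large enough that, in particular, $np_j\ge8$. Define two events.

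- $\mathcal A$: for some $j$, some $e\in\mathcal E$ vanishes on $S$ and has $\mathbb P_{\mathcal D}(|e|>t_j)\ge p_j$.
- $\mathcal B$: for some $j$, some $e\in\mathcal E$ vanishes on $S$ and has $|e|>t_j$ on at least $np_j/2$ examples of $S'$.

Chebyshev's inequality, applied to $S'$ given $(G,S)$, yields $\mathbb P(\mathcal A)\le2\mathbb P(\mathcal B)$.

Now swap the $i$-th examples of $S$ and $S'$ independently with probability $1/2$ for each $i$. This preserves their joint law, the good event and the covers. On $\mathcal B$, some member $\hat e$ of the $j$-th cover has $|\hat e|\le t_j/3$ on all of $S$, and $|\hat e|>2t_j/3$ on at least $np_j/2$ examples of $S'$. For fixed $\hat e$, this has probability at most $2^{-np_j/2}$ over the swaps. A union bound over the covers and over $j$ gives

$$\mathbb P(\mathcal B)\le e^{-m}/2+\delta/2.$$

Outside $\mathcal A$, every $e\in\mathcal E$ that vanishes on $S$ satisfies

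$$\mathbb E_{\mathcal D}e^2\le t_K^2+\sum_{j=1}^K4t_j^2p_j\le\frac\Lambda n,$$

since $K\lesssim\log n$ and $\sum_{j\ge1}t_j^2=3$. $\square$

*Proof of Theorem 3.1.* Work on the event of Lemma 5, and fix any $W\in\mathcal W_\rho(G)$ with $H(W)\succ0$. Let $s_r=(\sigma(w_r^\top x_i))_{i\le n}$, and define

$$e_0(x,y)=\psi_W[(y_i)_{i\le n}](x)-y,\qquad e_r(x)=\psi_W[s_r](x)-\sigma(w_r^\top x).$$

All of these functions vanish on $S$, and none depends on $a$. By linearity of interpolation,

$$\hat f_{W,a}(x)-y=e_0(x,y)-\frac1{\sqrt m}\sum_ra_re_r(x).$$

Averaging over $a$ removes the cross terms. Applying Lemma 5 to each remaining term gives

$$\mathbb E_a\mathbb E_{\mathcal D}(\hat f_{W,a}(x)-y)^2\le\frac\Lambda n\Big(\|y\|_W^2+1+\frac1m\sum_r\big(\|s_r\|_W^2+\|w_r\|^2\big)\Big).$$

The same cancellation shows that

$$\|y\|_W^2+\frac1m\sum_r\|s_r\|_W^2=\mathbb E_a\|y-u_{W,a}\|_W^2=\frac n2\,\mathbb E_a\mathrm{CMD}(W,a)^2,$$

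which proves Eq. 5. $\square$
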